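\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dx}{\mathrm{d}x}
\newcommand{\supn}[1]{\lVert #1\rVert_\infty}
\newcommand{\ltwo}[1]{\left\lVert #1\right\rVert_2}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{assumption}{Assumption}

\title[A short proof of the CLT for waste-free SMC]{A short proof of the central
  limit theorem for waste-free sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  At each iteration, a waste-free SMC (sequential Monte Carlo) sampler generates
  $M$ Markov chains of length $P$ and keeps all their states. Dau and Chopin
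  showed by coupling that its estimates are asymptotically normal as
  $P\to+\infty$, if $M$ grows at most polynomially with $P$. We give a short and
  self-contained proof. It views the particles as an $M\times P$ array, and
  writes the error as a martingale plus the difference of two column sums. An
  elementary bound, which requires no mixing, shows that this difference is
  negligible. The proof uses no coupling and no burn-in, and it does not appeal
  to any other central limit theorem. It also removes the condition on $M$, both
  for expectations and for normalising constants.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

SMC samplers \citep{DDJ06} follow a sequence of distributions $\pi_t$ with a
population of $N$ particles, which are in turn reweighted, resampled, and moved
by MCMC (Markov chain Monte Carlo). In the waste-free sampler of \citet{DC22},
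each of $M$ resampled particles starts a Markov chain of length $P$, and the
$N=MP$ states visited by these chains make up the next population.

The main theoretical result on this algorithm is Theorem~1 of \citet{DC22}, a
CLT (central limit theorem) for long chains. Suppose that the weight functions
are bounded, the kernels are uniformly ergodic, and $P\to+\infty$ with
$M=\bigO(P^\alpha)$ for some $\alpha\geq0$. Then a particle average has the same
Gaussian fluctuations as an average over one stationary chain of length $N$.
Earlier iterations leave no trace in the limit, which is why the variance can be
estimated with ordinary MCMC tools.

\subsection{Motivation and plan}

The difficulty is that the chains do not start at equilibrium. Each starting
point may shift the sum over the particles by a quantity of order one. Adding up
these shifts gives $\bigO(M)$, which is negligible against $\sqrt{MP}$ only when
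$M\ll P$.

The original proof couples all $M$ chains at once with stationary chains after a
burn-in period, and splits the error into four terms. It relies on five lemmas,
on an $L^2$ bound obtained through another coupling, and on the CLT for Markov
chains, which has to be extended separately to a fixed and to a growing number
of chains.

We use the following observation instead. Write the chains as the rows of an
array. Up to a martingale, the sum along each row telescopes, and what remains is
the difference between the sums of two \emph{columns}. Given the past, a column
consists of $M$ IID (independent and identically distributed) variables. The
textbook $L^2$ argument for SMC therefore shows that this difference is
$\bigO(\sqrt M)$, which is negligible against $\sqrt{MP}$ for every $M$. The same
decomposition, applied to a second test function, shows that the conditional
variance of the martingale converges.

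Section~\ref{sec:algo} describes the algorithm and the array.
Section~\ref{sec:theory} states the column bound and the two CLTs, and
Section~\ref{sec:conclusion} discusses the role of the assumptions. Complete
proofs are in the appendix. The only limit theorems they take for granted are
L\'evy's continuity theorem and Slutsky's lemma.

\subsection{Related work}

The algorithm and the form of both limits are due to \citet{DC22}; we follow the
numbering of the arXiv version of their paper. They also point out, in their
Section~2.5, that the algorithm is an ordinary SMC sampler whose $M$ particles
are whole chains. Our column bound is in that spirit, and its proof is the usual
induction for particle filters; see \citet{CD02} or \citet[Chap.~11]{CP20}.

Approximating a sum along a Markov chain by a martingale, through the Poisson
equation, is the method of \citet{GL78}. It was applied to interacting MCMC
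algorithms by \citet{BDD12} and \citet{FMPV14}. The closest work in this line is
\citet{FDJ20}, who use the Poisson equation to obtain a CLT for sequential MCMC.
There, each iteration runs a single chain, so the accumulation of $M$ boundary
terms does not arise. The compensated exponential with which we treat the
martingale is a classical device; see e.g.\ \citet{B71}. What we add to these
tools is the treatment of the boundary terms as columns, which separates the
induction over time from everything that involves mixing.

More recently, \citet{LCV26} derived finite-sample guarantees for waste-free SMC
under a spectral gap condition, by coupling and concentration. For asymptotic
normality they refer to \citet{DC22}, whose proof is the only earlier one that
we know of.

\section{The algorithm}
\label{sec:algo}

\subsection{Notations}

The state space $(\mathcal X,\mathbb X)$ is an arbitrary measurable space. A
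\emph{test function} is a bounded measurable map $\varphi:\mathcal X\to\R$, and
$\supn\varphi=\sup_x|\varphi(x)|$. For a probability measure $\pi$ and a Markov
kernel $K$, we write $\pi(\varphi)=\int\varphi\,\mathrm d\pi$,
$K\varphi(x)=\int K(x,\mathrm dy)\varphi(y)$, and
$(\pi K)(\varphi)=\pi(K\varphi)$. For a random variable $U$, we let
$\ltwo U=(\E U^2)^{1/2}$. Convergence in law is written $\Rightarrow$.

\subsection{Waste-free SMC}

Let $\nu$ be a probability measure and $G_0,G_1,\ldots$ non-negative measurable
functions. The targets are
\[
  \pi_t(\dx)=\frac1{L_t}\,G_0(x)\cdots G_t(x)\,\nu(\dx),
\]
with normalising constants $L_t\in(0,\infty)$. Set $\pi_{-1}=\nu$, $L_{-1}=1$ and
$\bar G_t=G_tL_{t-1}/L_t$, so that
\[
  \pi_{t-1}(\bar G_t\varphi)=\pi_t(\varphi),\qquad \pi_{t-1}(\bar G_t)=1 .
\]
For $t\geq1$, let $K_t$ be a Markov kernel such that $\pi_{t-1}K_t=\pi_{t-1}$.
(Dau and Chopin call it $M_t$.) We also set $K_0(x,\cdot)=\nu$ and
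$\pi_{-1}^N=\nu$. With this convention, the initial IID sample from $\nu$ needs no
separate treatment, and Algorithm~2 of \citet{DC22}, with its multinomial
resampling, reads as Algorithm~\ref{alg:wf}.

\begin{algorithm}[ht]
  \caption{Waste-free SMC, with $N=MP$ particles\label{alg:wf}}
  \DontPrintSemicolon
  \For{$t=0,1,\ldots$}{
    \For{$m=1,\ldots,M$, independently given the past}{
      $X_t^{m,1}\sim\pi_{t-1}^N$\;
      $X_t^{m,p}\sim K_t(X_t^{m,p-1},\cdot)$ for $p=2,\ldots,P$\;
    }
    $\eta_t^N(\varphi):=N^{-1}\sum_{m=1}^M\sum_{p=1}^P\varphi(X_t^{m,p})$\;
    $\pi_t^N(\varphi):=\eta_t^N(G_t\varphi)/\eta_t^N(G_t)$\;
    $L_t^N:=\prod_{s=0}^t\eta_s^N(G_s)$\;
  }
\end{algorithm}

The unweighted average $\eta_t^N(\varphi)$ estimates $\pi_{t-1}(\varphi)$, and the
weighted average $\pi_t^N(\varphi)$ estimates $\pi_t(\varphi)$. We allow $G_t$ to
vanish. If $\eta_t^N(G_t)=0$, we set $\pi_t^N=\eta_t^N$, and give $\log 0$ an
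arbitrary real value. The probability of this event tends to zero, by
\eqref{eq:lln} below, so these choices have no effect on the limits.

\subsection{Rows and columns}
\label{sub:array}

For the analysis, extend each chain by one step,
$X_t^{m,P+1}\sim K_t(X_t^{m,P},\cdot)$. The algorithm never uses these extra
states. Iteration $t$ then yields an array with $M$ rows and $P+1$ columns, whose
column averages we denote by
\[
  \eta_{t,p}(\varphi):=\frac1M\sum_{m=1}^M\varphi(X_t^{m,p}),
  \qquad\text{so that}\qquad
  \eta_t^N=\frac1P\sum_{p=1}^P\eta_{t,p}.
\]
Let $\F_t$ be the $\sigma$-field generated by the arrays at times $0,\ldots,t$,
with $\F_{-1}$ trivial. Given $\F_{t-1}$, the rows at time $t$ are independent
Markov chains with initial law $\pi_{t-1}^N$ and kernel $K_t$. We use this fact in
two ways.
\begin{enumerate}
\item[(a)] Given $\F_{t-1}$, the entries of column $p$ are IID with law
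  $\pi_{t-1}^NK_t^{p-1}$.
\item[(b)] List the entries column after column: $X_t^n:=X_t^{m,p}$ for
  $n=(p-1)M+m$. Then, for $1\leq n\leq N$, the law of $X_t^{n+M}$ given
  $\F_{t-1}$ and $X_t^1,\ldots,X_t^{n+M-1}$ is $K_t(X_t^n,\cdot)$.
\end{enumerate}

\section{Convergence as $P\to+\infty$}
\label{sec:theory}

\subsection{Assumptions}

We work under the two assumptions of \citet{DC22}.

\begin{assumption}[M]
  For each $t\geq1$, there are $C_t<\infty$ and $\rho_t\in[0,1)$ with
  \[
    |K_t^k(x,A)-\pi_{t-1}(A)|\leq C_t\rho_t^k
    \qquad\text{for all }x\in\mathcal X,\ A\in\mathbb X,\ k\geq1 .
  \]
\end{assumption}

\begin{assumption}[G]
  For each $t\geq0$, $\supn{G_t}<\infty$.
\end{assumption}

The inequality in (M) also holds at $t=0$, with $C_0=0$.

\subsection{Non-asymptotic bound}

The proof needs one preliminary estimate.

\begin{prop}
  \label{prop:col}
  Assume (G), and let $c_0=1$ and $c_{t+1}=1+4c_t\supn{\bar G_t}$. For all
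  $t\geq0$, $M,P\geq1$, $1\leq p\leq P+1$, and all test functions $\varphi$,
  \begin{equation}
    \label{eq:col}
    \ltwo{\eta_{t,p}(\varphi)-\pi_{t-1}(\varphi)}
    \leq c_t\frac{\supn\varphi}{\sqrt M}.
  \end{equation}
\end{prop}

This bound is crude: it would hold even if the chains never moved, and it does
not tend to zero when $M$ is fixed. Yet it is all we need to know about the
iterations before time $t$, because $c_t$ does not depend on $P$.

\subsection{Central limit theorems}

Let $(Y_k)_{k\geq0}$ be a Markov chain with kernel $K_t$ and $Y_0\sim\pi_{t-1}$,
and define
\[
  v_\infty(K_t,\varphi):=\Var\bigl(\varphi(Y_0)\bigr)
  +2\sum_{k=1}^\infty\Cov\bigl(\varphi(Y_0),\varphi(Y_k)\bigr).
\]
In particular, $v_\infty(K_0,\varphi)=\Var_\nu(\varphi)$. These variances may be
zero, in which case the Gaussian laws below are point masses.

\begin{thm}
  \label{thm:clt}
  Assume (M) and (G), and let $M=M(P)$ be any sequence of positive integers. For
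  every $t\geq0$ and every test function $\varphi$, as $P\to+\infty$,
  \begin{align}
    \label{eq:clt_pred}
    \sqrt N\bigl\{\eta_t^N(\varphi)-\pi_{t-1}(\varphi)\bigr\}
    &\Rightarrow\N\bigl(0,\,v_\infty(K_t,\varphi)\bigr),\\
    \label{eq:clt_filt}
    \sqrt N\bigl\{\pi_t^N(\varphi)-\pi_t(\varphi)\bigr\}
    &\Rightarrow\N\bigl(0,\,v_\infty(K_t,\bar G_t\{\varphi-\pi_t(\varphi)\})\bigr).
  \end{align}
\end{thm}

For $M=\bigO(P^\alpha)$, $\alpha\geq0$, this is Theorem~1 of \citet{DC22}. (Their
statement gives $\pi_t$ as the law of the stationary chain. This is a misprint
for $\pi_{t-1}$, the invariant law of the kernel, which is the one used in their
proof.)

Our proof of \eqref{eq:clt_pred} works conditionally on the past, so the errors
made at successive iterations are asymptotically independent. The CLT for
normalising constants then takes only a few more lines.

\begin{thm}
  \label{thm:const}
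  Assume (M) and (G), and let $M=M(P)$ be any sequence of positive integers. For
  every $t\geq0$, as $P\to+\infty$,
  \[
    \sqrt N\bigl(\log L_t^N-\log L_t\bigr)
    \Rightarrow\N\Bigl(0,\ \sum_{s=0}^tv_\infty(K_s,\bar G_s)\Bigr).
  \]
\end{thm}

Theorem~2 of \citet{DC22} gives this limit for $M=\bigO(P^\alpha)$ with
$\alpha<1$, which forces $M\ll\sqrt N$. Here the only requirement is
$P\to+\infty$, that is, $M\ll N$.

\section{Concluding remarks}
\label{sec:conclusion}

\subsection{Role of the growth condition}

In the original proof of Theorem~\ref{thm:clt}, the probability that some chain
has not coupled after $R$ steps is bounded by $MC_t\rho_t^R$. This must vanish for
a burn-in $R$ much shorter than $P$, and this limits the growth of $M$. We never
need all the chains to be close to equilibrium at once, so no such condition
appears. The condition $P\to+\infty$ cannot be dropped: for fixed $P$, the
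limiting variances are in general different \citep[Proposition~3]{DC22}.

\subsection{Further work}

Assumption (M) serves only to make the series \eqref{eq:h} converge uniformly.
\citet{DC22} ask for an extension to geometrically ergodic kernels, which we do
not treat here. The sum of that series may then be unbounded. One would need a
version of Proposition~\ref{prop:col} for unbounded functions, and a Lindeberg
condition in place of bounded increments.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:col}}

By property (a), the conditional mean of $\eta_{t,p}(\varphi)$ given $\F_{t-1}$ is
$\pi_{t-1}^N(K_t^{p-1}\varphi)$, and its conditional variance is at most
$\supn\varphi^2/M$. Since $\pi_{t-1}K_t=\pi_{t-1}$,
\begin{equation}
  \label{eq:sampling}
  \ltwo{\eta_{t,p}(\varphi)-\pi_{t-1}(\varphi)}
  \leq\frac{\supn\varphi}{\sqrt M}
  +\ltwo{(\pi_{t-1}^N-\pi_{t-1})(K_t^{p-1}\varphi)}.
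\end{equation}
At $t=0$ the last term is zero, and \eqref{eq:col} follows.

Suppose that \eqref{eq:col} holds at time $t$. By averaging over $p$, it also
holds with $\eta_t^N$ in place of $\eta_{t,p}$. Let
$\Delta=\pi_t^N(\varphi)-\pi_t(\varphi)$ and
$\psi=\bar G_t\{\varphi-\pi_t(\varphi)\}$. Then $\pi_{t-1}(\psi)=0$ and
\begin{equation}
  \label{eq:ratio}
  \eta_t^N(\bar G_t)\,\Delta=\eta_t^N(\psi);
\end{equation}
if all the weights vanish, both sides are zero. Thus
$\Delta=\eta_t^N(\psi)+\{1-\eta_t^N(\bar G_t)\}\Delta$. As
$|\Delta|\leq2\supn\varphi$ and $\supn\psi\leq2\supn{\bar G_t}\supn\varphi$,
\[
  \ltwo\Delta
  \leq\ltwo{\eta_t^N(\psi)}+2\supn\varphi\ltwo{\eta_t^N(\bar G_t)-1}
  \leq4c_t\supn{\bar G_t}\frac{\supn\varphi}{\sqrt M}.
\]
Apply this bound to $K_{t+1}^{p-1}\varphi$, whose supremum norm is at most
$\supn\varphi$, and insert it in \eqref{eq:sampling} at time $t+1$. This gives
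\eqref{eq:col} at time $t+1$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Fix $t$, and write $K$, $\pi$ and $X^n$ for $K_t$, $\pi_{t-1}$ and $X_t^n$. Let
$f=\varphi-\pi(\varphi)$, let $\xi=\sqrt N\,\eta_t^N(f)$ be the left-hand side of
\eqref{eq:clt_pred}, and define
\begin{equation}
  \label{eq:h}
  h=\sum_{k=0}^\infty K^kf,\qquad q=K(h^2)-(Kh)^2 .
\end{equation}
By (M), $\supn{K^kf}\leq2C_t\rho_t^k\supn\varphi$ for $k\geq1$, so the series
converges uniformly. Hence $b:=\supn h$ is finite, $f=h-Kh$, and $0\leq q\leq b^2$.
Moreover, as $\pi K=\pi$,
\[
  \pi(q)=\pi\bigl(h^2-(h-f)^2\bigr)=2\pi(fh)-\pi(f^2)
  =\pi(f^2)+2\sum_{k=1}^\infty\pi(f\,K^kf)=v_\infty(K,\varphi).
\]

\emph{Step 1: a martingale and two columns.}
Let $D_n=h(X^{n+M})-Kh(X^n)$ for $1\leq n\leq N$, and let $\Hc_n$ be generated by
$\F_{t-1}$ and $X^1,\ldots,X^{n+M}$, for $0\leq n\leq N$. Then $D_n$ is
$\Hc_n$-measurable, $|D_n|\leq2b$, and, by property (b),
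\[
  \E[D_n\mid\Hc_{n-1}]=0,\qquad\E[D_n^2\mid\Hc_{n-1}]=q(X^n).
\]
Summing $f(X^n)=D_n+h(X^n)-h(X^{n+M})$ over $n=1,\ldots,N$ gives
\[
  \xi=S+B,\qquad
  S=\frac1{\sqrt N}\sum_{n=1}^ND_n,\qquad
  B=\sqrt{\frac MP}\,\bigl\{\eta_{t,1}(h)-\eta_{t,P+1}(h)\bigr\}.
\]
By Proposition~\ref{prop:col}, both column averages are within $c_tb/\sqrt M$ of
$\pi(h)$ in $L^2$. Hence
\begin{equation}
  \label{eq:boundary}
  \ltwo B\leq2c_tb/\sqrt P .
\end{equation}
The $D_n$ are orthogonal, so $\ltwo S\leq b$, and $\ltwo\xi\leq(1+2c_t)b$. Since
$\varphi$ was arbitrary, we have shown that, for every test function $g$,
\begin{equation}
  \label{eq:lln}
  \sup_{M,P\geq1}\ \sqrt N\,\ltwo{\eta_t^N(g)-\pi(g)}<\infty .
\end{equation}

\emph{Step 2: the Gaussian limit.}
Fix $u\in\R$, and let
\[
  Z_n=\exp\sum_{j=1}^n\Bigl\{\frac{iu}{\sqrt N}D_j+\frac{u^2}{2N}q(X^j)\Bigr\},
  \qquad0\leq n\leq N .
\]
Then $Z_0=1$ and $|Z_n|\leq e^{u^2b^2/2}$. Below, $\bigO(\cdot)$ denotes a
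deterministic bound whose constant depends only on $u$ and $b$. We have
$|e^{ix}-1-ix+x^2/2|\leq|x|^3/6$ for real $x$, and $e^y(1-y)=1+\bigO(y^2)$ for
$0\leq y\leq u^2b^2/2$. Taking $y=u^2q(X^n)/(2N)$, which is
$\Hc_{n-1}$-measurable, we get
\[
  \E[Z_n\mid\Hc_{n-1}]
  =Z_{n-1}\,e^{y}\bigl\{1-y+\bigO(N^{-3/2})\bigr\}
  =Z_{n-1}+\bigO(N^{-3/2}).
\]
Conditioning on $\F_{t-1}$ and summing over $n$ yields
$\E[Z_N\mid\F_{t-1}]=1+\bigO(N^{-1/2})$.

On the other hand, $Z_N=\exp\{iuS+u^2\eta_t^N(q)/2\}$. The exponential is
$e^a$-Lipschitz on the half-plane $\{\operatorname{Re}z\leq a\}$, so
\[
  \bigl|Z_N-e^{iu\xi+u^2\pi(q)/2}\bigr|
  \leq e^{u^2b^2/2}\Bigl\{|uB|+\frac{u^2}2\bigl|\eta_t^N(q)-\pi(q)\bigr|\Bigr\}.
\]
The right-hand side tends to zero in $L^2$, by \eqref{eq:boundary} and by
\eqref{eq:lln} with $g=q$; recall that $N\geq P$. Therefore
\begin{equation}
  \label{eq:cond}
  \E\bigl[e^{iu\xi}\mid\F_{t-1}\bigr]\longrightarrow
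  e^{-u^2v_\infty(K_t,\varphi)/2}\quad\text{in }L^1,\text{ as }P\to+\infty .
\end{equation}
Taking expectations, we obtain \eqref{eq:clt_pred} from L\'evy's continuity
theorem.

\emph{Step 3: weights.}
By \eqref{eq:lln}, $\eta_t^N(\bar G_t)\to1$ in probability. By
\eqref{eq:clt_pred} applied to $\psi=\bar G_t\{\varphi-\pi_t(\varphi)\}$, we have
$\sqrt N\,\eta_t^N(\psi)\Rightarrow\N(0,v_\infty(K_t,\psi))$. Identity
\eqref{eq:ratio} and Slutsky's lemma now give \eqref{eq:clt_filt}. \qed

\subsection{Proof of Theorem~\ref{thm:const}}

Let $\xi_s=\sqrt N\{\eta_s^N(\bar G_s)-1\}$ and $v_s=v_\infty(K_s,\bar G_s)$, and
put $U_t=\xi_0+\cdots+\xi_t$, with $U_{-1}=0$. Since $U_{t-1}$ is
$\F_{t-1}$-measurable, \eqref{eq:cond} with $\varphi=\bar G_t$ gives
\[
  \bigl|\E e^{iuU_t}-e^{-u^2v_t/2}\,\E e^{iuU_{t-1}}\bigr|
  \leq\E\bigl|\E[e^{iu\xi_t}\mid\F_{t-1}]-e^{-u^2v_t/2}\bigr|\longrightarrow0 .
\]
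By induction, $U_t\Rightarrow\N(0,v_0+\cdots+v_t)$.

Now $L_t^N/L_t=\prod_{s=0}^t(1+\xi_s/\sqrt N)$, and each $\xi_s$ is bounded in
$L^2$ by \eqref{eq:lln}. With probability tending to one, $|\xi_s|\leq\sqrt N/2$
for all $s\leq t$. On that event, as $|\log(1+x)-x|\leq x^2$ for $|x|\leq1/2$,
\[
  \bigl|\sqrt N(\log L_t^N-\log L_t)-U_t\bigr|\leq\frac1{\sqrt N}\sum_{s=0}^t\xi_s^2 .
\]
The right-hand side tends to zero in $L^1$, and Slutsky's lemma concludes the
proof. \qed

\end{document}
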